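# A factorial lower bound for improving a repair strategy by adjacent exchanges in a system with dependent component failures

Claude

*Autonomous unpublished manuscript*

## Abstract

When components fail independently, the best order in which to repair them can be found by sorting. For dependent failures, Srinivas proposed starting from the sorted order and exchanging adjacent components as long as the expected cost falls. He asked whether this is tractable, and gave $n!$ as a naive estimate of the work for $n$ components. We show that the naive estimate is nearly right for the number of exchanges. We construct systems on which the procedure makes $(n!)^{1-o(1)}$ exchanges, however they are chosen. The failures are modeled by a tree-structured Bayesian network whose hidden variables have polynomially many states, so inference takes polynomial time. The repair costs span an exponential range, but all costs and probabilities have polynomially many bits.

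## 1 INTRODUCTION

Suppose a system works only when all of its components do, and that we replace components one at a time until it works. The expected cost depends on the order of replacement. [Srinivas, 1995] derives a condition under which exchanging two adjacent components lowers this cost. For independent failures the condition compares two fixed numbers, so sorting gives an optimal order.

Failures need not be independent. A power surge, for example, may damage several circuit boards at once. Section 7.1 of Srinivas's paper suggests how to proceed when the dependencies are described by a Bayesian network. One sorts the components as if they were independent. One then tests the exchange condition by network inference and makes improving exchanges until none is left. The paper leaves open whether this takes a tractable amount of work. It notes that there are only $n!$ orders, and that dynamic programming finds an optimal one with $O(n2^n)$ inferences.

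We show that the exchange procedure can be far slower than dynamic programming. For every large $n$ we construct a system on which every run from the sorted order makes at least

$$\frac{n!}{(K\log^2 n)^n}=(n!)^{1-o(1)}$$

exchanges, where $K$ is an absolute constant. The network is a tree with hidden variables, and the whole system has a description of polynomial length. The costs differ by exponential factors, and the procedure is assumed to accept every strict improvement, however small.

The main difficulty is that the cost of an order is determined by the probabilities of its prefixes, and only $2^n$ sets can be prefixes. A run of factorial length must destroy and rebuild the same prefixes a very large number of times, and gain on every step.

The next two sections define the problem and reduce it to the design of a set function. Section 4 describes a tree with nearly $n!$ leaves. Sections 5 and 6 construct a set function that forces the procedure to visit every leaf. Section 7 turns this function into a Bayesian network. We end with related work and a short result on the number of inferences needed for a global optimum.

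## 2 DEFINING THE PROBLEM

Let $V$ be a set of $n$ components, and let $c_v>0$ be the cost of replacing $v$. Each component has a mode variable, which is either *ok* or *broken*. Let $F$ be the random set of broken components. Replacing a set $B$ fixes the system with probability

$$u(B)=P(F\subseteq B).$$

A *strategy* is an ordering $T=\langle v_1,\ldots,v_n\rangle$ of $V$. Its *prefixes* are the sets $B_k=\{v_1,\ldots,v_k\}$. We call $B_{k-1}$ the *context* of $v_k$. We write $B+v$ and $B-v$ for adding and removing an element. Repair stops as soon as the system works, so

$$EC(T)=\sum_{k=1}^n c_{v_k}\,[1-u(B_{k-1})]. \tag{1}$$

This is Equation 3 of [Srinivas, 1995].

A *flip* exchanges two adjacent components. It is *improving* if it strictly lowers $EC$, and we then say that the second component *overtakes* the first. A strategy with no improving flip is *quiescent*.

Let $p_v=P(v\in F)$, and let $T^{ind}$ list the components in increasing order of $c_v(1-p_v)/p_v$. A *run* is any sequence of improving flips that leads from $T^{ind}$ to a quiescent strategy.

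## 3 THE FLIP CONDITION

Say $a$ has context $B$ and is directly followed by $b$. Define the *index*

$$I_B(v)=\frac{u(B+v)-u(B)}{c_v}.$$

By Equation 1, flipping $a$ and $b$ lowers the expected cost by

$$c_ac_b\,[I_B(b)-I_B(a)]. \tag{2}$$

The flip changes only one prefix: $B+a$ becomes $B+b$.

Note that quiescent strategies are easy to find by other means. If we repeatedly append a component of largest index, Equation 2 shows that the result is quiescent. This takes $O(n^2)$ evaluations of $u$.

### 3.1 A SANITY CHECK: THREE UPPER BOUNDS

If failures are independent and $0<p_v<1$, then $I_B(v)=u(B)\,p_v/[c_v(1-p_v)]$. The comparison of two components does not depend on the context. Hence there are at most $\binom n2$ improving flips from any start.

If all costs are equal, an improving flip replaces a prefix by a set of the same size with larger $u$. No prefix can return, so there are fewer than $2^n$ flips. A factorial lower bound therefore needs both dependence and unequal costs.

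In general, consider the flips in positions $(1,2),(3,4),\ldots$. They divide the strategies into classes of size $2^{\lfloor n/2\rfloor}$, and they do not alter each other's contexts. Say we make these flips whenever they are improving. We then reach the minimum of the current class within $\lfloor n/2\rfloor$ flips, and never return to the class after leaving it. So every system has a run of length at most

$$n\cdot n!\,/\,2^{\lfloor n/2\rfloor}. \tag{3}$$

### 3.2 PERTURBING A TIE

Let $P_0$ be the distribution in which each $v$ fails independently with probability $c_v/(1+c_v)$. It has $u_0(B)=\prod_{v\notin B}(1+c_v)^{-1}$. Every index at $B$ equals $u_0(B)$, so all strategies tie.

Now suppose that $u=u_0+\delta h$ for some $\delta>0$ and some set function $h$. Put

$$J_B(v)=\frac{h(B+v)-h(B)}{c_v}.$$

Then $b$ overtakes $a$ if and only if

$$J_B(b)>J_B(a). \tag{4}$$

Until Section 7 we work only with $h$ and Equation 4, and "index" means $J$.

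## 4 A TREE WITH NEARLY $n!$ LEAVES

For large $n$, put

$$r=\lceil\log_2 n\rceil,\qquad m=\left\lfloor\frac{n-4r-4}{r^2+12r}\right\rfloor,\qquad D=mr,\qquad L=2m+1 .$$

We begin with two kinds of components. Each has a *color* in $\{1,\ldots,r\}$, and colors are read modulo $r$.

- *Data components.* A data type is a color together with a label in $\{1,\ldots,m\}$. There are $r$ copies of each type, and so $D$ data components of each color.
- *Separators.* For each color $i$ there are separators $y_{i,1},\ldots,y_{i,L}$. Each is the only copy of its type.

Until Section 7 we do not distinguish copies of a type, and we regard sets of components as multisets of types.

A multiset $A$ of data components is *balanced* if its colors, with multiplicity, are the first $|A|$ terms of the sequence $1,\ldots,r,1,\ldots,r,\ldots$. Its *next color* is $|A|+1$. Let $\ell_i(A)\in\{1,\ldots,m\}$ be the sum, modulo $m$, of the labels of color $i$ in $A$.

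Say $A$ is balanced with next color $i$. We give it a *list* of distinct types $b_0(A),\ldots,b_{L+1}(A)$ as follows.

- For $1\le j\le L$, suppose there is a data type $t$ of color $i$ that has a copy outside $A$ and satisfies $2\ell_i(A+t)=j$. Then $b_j(A)=t$. Otherwise $b_j(A)=y_{i,j}$.
- The end entries are $b_0(A)=y_{i-1,\,2\ell_{i-1}(A)-1}$ and $b_{L+1}(A)=y_{i-1,\,2\ell_{i-1}(A)+1}$.

Different labels give different values of $\ell_i(A+t)$. So each available data type of color $i$ appears exactly once, and its neighbors in the list are separators. If $b_j(A)$ is a data type and $U=A+b_j(A)$, then

$$b_0(U)=b_{j-1}(A),\qquad b_{L+1}(U)=b_{j+1}(A). \tag{5}$$

This is the purpose of the label sums. The multiset $U$ does not record which type was added last, but it does determine that type's two neighbors.

The lists define an ordered tree. Its root is the empty sequence. A sequence of data types with multiset $A$ has one child for each entry of the list of $A$, in list order. A child that ends in a separator is a leaf.

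The tree contains $(D!/(r!)^m)^r$ sequences that use all the data components, and each has several leaves below it. Since $D!\ge(D/3)^D$ and $(r!)^m\le r^D$,

$$\text{number of leaves}\ \ge\ (m/3)^{rD}+1. \tag{6}$$

### 4.1 NODES

We call the balanced multisets *main nodes*. The *side nodes* are the multisets

$$[A,j]=A+b_j(A),\qquad [A,j+\tfrac12]=A+b_j(A)+b_{j+1}(A),$$

defined when $A$ is balanced and all the added entries are separators. A side node $[A,\sigma]$ determines both $A$ and $\sigma$.

For $j\le L$, we say that $[A,j]$ *requests* the type $b_{j+1}(A)$. A copy of this type always lies outside $[A,j]$. No other node requests anything.

**(N1)** *Adding a type to $A$ gives a node exactly when the type is in the list of $A$. Adding a type to $[A,j]$ gives a node exactly when the type is $b_{j-1}(A)$ or $b_{j+1}(A)$. Nothing can be added to $[A,j+\frac12]$.*

Only the addition of a data type $t$ to a side node needs checking. For the result to be a node, $U=A+t$ must be balanced, so $t=b_k(A)$ for some $k$. Let $i$ be the next color of $A$. The list of $A$ uses colors $i-1$ and $i$, and the list of $U$ uses colors $i$ and $i+1$. As $r\ge3$, the separators present must have color $i$. Hence the new node is $[U,0]$ or $[U,L+1]$. By Equation 5, this happens exactly when the old node is $[A,k-1]$ or $[A,k+1]$.

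### 4.2 STAGES AND CLOCKS

For $0\le d\le D$, the set $\mathcal N_d$ of *nodes of stage $d$* consists of:

- the main nodes $A$ with $dr\le|A|<(d+1)r$, and all their side nodes $[A,\sigma]$;
- the nodes $A$, $[A,0]$ and $[A,L+1]$ with $|A|=(d+1)r$.

Only the nodes in the second group belong to a later stage, namely stage $d+1$. We call the nodes $[A,0]$ in that group the *hand-over nodes* of stage $d$.

Let $\beta=2L+2$. For $|A|=dr+s$ with $0\le s\le r$, define the *clock* of stage $d$ by

$$\tau_d(A)=4\sum_{i=1}^s\ell_i(A)\,\beta^{r+1-i},\qquad \tau_d([A,\sigma])=\tau_d(A)+(2\sigma-1)\beta^{r-s}.$$

Its values are integers of absolute value at most $\beta^{r+2}$.

Say $s<r$, and write $b_j$ for $b_j(A)$. The following nodes all lie in $\mathcal N_d$. Their clock values follow from the definition and Equation 5.

| Node $X$ | Case | $[\tau_d(X)-\tau_d(A)]/\beta^{r-s}$ |
|---|---|---|
| $A+b_j$ | $b_j$ is a separator | $2j-1$ |
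| $A+b_j$ | $b_j$ is data | $2j$ |
| $A+b_j+b_{j+1}$ | both are separators | $2j$ |
| $A+b_j+b_{j+1}$ | $b_j$ is data | $2j+1-1/\beta$ |
| $A+b_j+b_{j+1}$ | $b_{j+1}$ is data | $2j+2-1/\beta$ |

The table gives the next two facts. The third is immediate from the definition.

**(N2)** *If $s<r$, then $\tau_d(A+b_j)$ is strictly increasing in $j$.*

**(N3)** *If $s<r$, then adding $b_{j+1}$ to $[A,j]$ raises $\tau_d$, and adding $b_{j-1}$ lowers it.*

**(N4)** *If $s=r$, then $\tau_d([A,0])<\tau_d(A)<\tau_d([A,L+1])$.*

## 5 INTRODUCING DRIVERS AND MESSENGERS

We now add components that move the data and separators into place. Let $Z=\beta^{r+2}+n$ and $C=17nZ$.

- There is one *guard* $G$. The guard, the data components and the separators are called *light*. Each costs 1.
- For each data or separator type $x$ there are three *messengers* $(x,\pi)$, with $\pi\in\{0,1,2\}$. Each costs $C$.
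- There are *drivers* $E_0,\ldots,E_D$. Driver $E_d$ costs $C^{D+2-d}$.

Let $V'$ be the set of all components introduced so far. Then $|V'|=mr^2+12mr+4r+2\le n-2$. In this section and the next, strategies are orderings of $V'$.

The messenger $(x,\pi)$ is *hungry* at a set if the number of copies of $x$ in the set is $\pi$ modulo 3. It is *fed* if that number is $\pi+1$ modulo 3.

A set is *terminal* if it contains every driver. Otherwise its *stage* is the least $d$ such that $E_d$ is missing. The *helpers* of stage $d$ are the messengers and the drivers $E_{d+1},\ldots,E_D$. The *light part* of a set consists of its light components.

Before defining $h$, we illustrate the intended behavior. Say the node $A+y$ requests $x$. Let $e$ be the hungry messenger for $x$, let $R$ be the other helpers, and let $W$ be a run of light components. Omitting earlier drivers, flips can produce

$$A\,y\,R\,e\,E_d\,W\,x\ \longrightarrow\ A\,y\,R\,E_d\,W\,x\,e\ \longrightarrow\ A\,y\,x\,R\,e\,E_d\,W\ \longrightarrow\ A\,x\,y\,R\,e\,E_d\,W .$$

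Thus $e$ fetches $x$, and the strategy advances to the next leaf. At a hand-over node, $E_d$ moves ahead of its helpers and waits while $E_{d+1}$ directs the visit to a subtree. It then moves behind them again, which prepares them for another subtree. The proof does not rely on this picture.

### 5.1 THE SET FUNCTION

There are three kinds of *allowed* subsets $B\subseteq V'$.

**Sets of stage $d$.** Let $X$ be the light part of $B$. The set is allowed if $X$ is a side node in $\mathcal N_d$, or if $X$ is a main node in $\mathcal N_d$ and $B$ contains no helper. We put

$$h(B)=\tau_d(X)+\epsilon_d\sum_{\text{helpers }e\in B}\omega(e)\,c_e,\qquad \epsilon_d=\frac{C}{8n\,c_{E_d}}. \tag{7}$$

The weights $\omega$ depend on $d$ and $X$:

- If $X$ is a hand-over node of stage $d$, then $\omega(E_{d+1})=-2$, and every other helper has weight $-1$.
- Otherwise, if $X$ requests $x$, the messenger for $x$ that is hungry at $X$ has weight $-1$, and every other helper has weight $1$.
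- Otherwise all weights are $1$.

**Terminal sets containing every messenger.** These are all allowed. We put $h(B)=0$ if $G\in B$, and $h(B)=-1$ otherwise.

**Terminal sets missing exactly one messenger $(x,\pi)$.** If the messenger is fed at $B$, the set is allowed and $h(B)=|V'\setminus B|$. If it is hungry, the set is allowed provided that $G\in B$ or the light part of $B$ is a node requesting $x$. In that case $h(B)=-|V'\setminus B|$.

Every other set is *forbidden* and has $h(B)=-4Zc_{E_0}$. A strategy is *allowed* if all its prefixes are.

### 5.2 THE INDICES

On allowed sets we have $|h|\le Z$. Say $B$ and $B+a$ are allowed and $B+b$ is forbidden. Then $J_B(a)\ge-2Z$ and $J_B(b)\le-3Z$. Hence *an improving flip takes an allowed strategy to an allowed strategy*.

Now say $B$ has stage $d$, and both $B$ and $B+v$ are allowed. Every helper costs at most $c_{E_d}/C$, so the second term of Equation 7 has absolute value at most $1/4$. Also $2Z/c_{E_d}<\epsilon_d$. Since the clock is an integer, we get

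$$
\begin{array}{ll}
J_B(v)\ge\tfrac12 & \text{if } v \text{ is light and raises } \tau_d,\\[2pt]
J_B(v)=\omega(v)\,\epsilon_d & \text{if } v \text{ is a helper},\\[2pt]
|J_B(v)|<\epsilon_d & \text{if } v=E_d,\\[2pt]
J_B(v)\le-\tfrac12 & \text{if } v \text{ is light and lowers } \tau_d.
\end{array}\tag{8}
$$

Here $2\epsilon_d<\frac12$. If $B$ contains no helper, the index of a light component is exactly the change in the clock.

Finally, at an allowed terminal set that lacks a messenger, that messenger has index of absolute value at most $2Z/C<1$.

## 6 FORCING A LONG RUN

### 6.1 A FLIP MOVES BY AT MOST ONE LEAF

Consider an allowed strategy, and let $E$ be the driver that comes last. The light part of the context of $E$ is a side node. If it were a main node, the next prefix would be terminal and lack every messenger, which is forbidden.

So the first separator $y$ comes before $E$. The light parts of the prefixes before $y$ are main nodes. By (N1), the light components up to and including $y$ spell a leaf of the tree. We call it the *leaf of the strategy*.

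Consider a flip between two allowed strategies. It can change the leaf only if both flipped components are light. It cannot exchange two data components before $y$, since their colors differ and the new prefix would be unbalanced. So a flip that changes the leaf involves $y$.

Say $y=b_j(A)$ is exchanged with its successor. By (N1), the successor is $b_{j\pm1}(A)$. If it is a separator, the leaf moves to an adjacent sibling. If it is data, Equation 5 shows that the leaf moves to the first child of its next sibling, or to the last child of its previous sibling. An exchange of $y$ with a preceding data component is the reverse of such a flip.

Hence *a flip between allowed strategies moves the leaf by at most one place in the left-to-right order of the leaves*.

### 6.2 QUIESCENCE REQUIRES THE LAST LEAF

We now show that an allowed strategy has an improving flip unless its leaf is the last one.

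Let $y=b_j(A)$ be the first separator, where $A$ is the light part of its context. Let $d$ be the stage of that context. Since $A$ is a main node, the context is exactly $A+E_0+\cdots+E_{d-1}$.

In each case below we exhibit a flip whose new prefix is allowed, and we compare indices. Note that adding a helper to an allowed nonterminal set whose light part is a side node always gives an allowed set.

**Case 1: $j=L+1$.** If $A$ is empty, this is the last leaf. Otherwise $y$ has a predecessor, which is a data component or a driver.

Say it is a data component $t=b_k(A-t)$. By Equation 5, $y=b_{k+1}(A-t)$. So $y$ overtakes $t$ by (N2).

Say it is a driver. Its context has a main node as light part and so contains no helper. The driver is therefore $E_{d-1}$. Then $A\in\mathcal N_{d-1}\cap\mathcal N_d$, so $|A|=dr$. The node $[A,L+1]$ belongs to $\mathcal N_{d-1}$, and $y$ overtakes $E_{d-1}$ by (N4) and Equation 8.

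**Case 2: $j\le L$ and $|A|=(d+1)r$.** Then $j=0$, and $[A,0]$ is a hand-over node. Its only extension, $[A,\frac12]$, is not in $\mathcal N_d$. So only helpers lie between $y$ and $E_d$.

Say $E_{d+1}$ is among them. Its index is $-2\epsilon_d$, so its successor overtakes it. If that successor is $E_d$, the new prefix has stage $d+1$ and light part $[A,0]$, so it is allowed.

Otherwise $E_{d+1}$ comes after $E_d$. The predecessor of $E_d$ is either a helper of index $-\epsilon_d$, or $y$, which lowers the clock by (N4). So $E_d$ overtakes it. The new prefix has stage $d+1$. It either has light part $[A,0]$, or has light part $A$ and no helper. Both are allowed.

**Case 3: $j\le L$ and $|A|<(d+1)r$.** Let $z$ be the first component after $y$ that is not a helper of stage $d$. By (N1), $z$ is $b_{j+1}(A)$, $b_{j-1}(A)$ or $E_d$.

If $z=b_{j+1}(A)$, it overtakes its predecessor. This follows from (N2) if the predecessor is $y$, and from (N3) and Equation 8 if it is a helper.

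For the other two possibilities, let $E$ be the last driver, and let $X$ be the light part of its context.

- **(a)** $z=E_d$. Since $[A,j]$ belongs to no later stage, $E=E_d$ and $X=[A,j]$.
- **(b)** $z=b_{j-1}(A)$. If $z$ is a separator, (N1) gives $X=[A,j-\frac12]$. If $z$ is data and $U=A+z$, it gives $X=[U,L+1]$ or $X=[U,L+\frac12]$. None of these nodes requests anything.

In neither situation is $X$ a hand-over node of the stage of $E$'s context.

*First suppose that a messenger $e=(x,\pi)$ comes after $E$.* It is the only one, so every other component after $E$ is light. Let $Q_0\subset\cdots\subset Q_q$ be the consecutive prefixes from the one ending in $E$ to the context of $e$.

At each of these sets $e$ is hungry or fed. Once fed it stays fed, since a further copy of $x$ would give a forbidden set. Also $G\notin Q_0$. So if $e$ is hungry at any of these sets, then $X$ requests $x$ and we are in situation (a). There are four possibilities.

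1. *$e$ is hungry at $Q_q$.* No copy of $x$ lies between $E$ and $e$, so one comes after $e$. Let $p$ be the successor of $e$. If $G\in Q_q+p$, then $Q_q+p$ is allowed and $p$ has index at least 1, so it overtakes $e$. Otherwise $G$ comes after $p$. It then overtakes its own predecessor, with index 1 against 0.
2. *$q=0$ and $e$ is fed.* At the context of $E$ we have $\omega(e)=1$, so $e$ overtakes $E$.
3. *$q\ge1$ and $e$ is fed at $Q_{q-1}$.* The predecessor of $e$ has index $-1$, so $e$ overtakes it. The new prefix is terminal and contains every messenger.
4. *$q\ge1$ and $e$ is hungry at $Q_{q-1}$ but fed at $Q_q$.* The predecessor of $e$ is a copy of $x$. If $q\ge2$, the set $Q_{q-2}+x$ is allowed, and this copy overtakes its predecessor with index at least 3 against 1. If $q=1$, it overtakes $E$ by (N3) and Equation 8.

*Now suppose that every messenger comes before $E$.*

In situation (a), let $x$ be the type requested by $X$. The messenger for $x$ that is hungry at $X$ lies between $y$ and $E_d$, and has index $-\epsilon_d$. Its successor is a helper of weight 1 or is $E_d$, and overtakes it. If the successor is $E_d$, the new prefix is terminal and lacks only this messenger. It is allowed because $X$ requests $x$.

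In situation (b), let $z'$ be the last light component before $E$, and let $d'$ be the stage of its context. Either $z'=z$ and $d'=d$, or $z'=b_L(U)$. In the second event $[U,L+\frac12]\in\mathcal N_{d'}$, so $|U|<(d'+1)r$. In both events the context of $z'$ has a side node as its light part, and $z'$ lowers $\tau_{d'}$ by (N3).

The successor of $z'$ is a helper of stage $d'$ or is $E_{d'}$.

- If it is a helper, it overtakes $z'$.
- If it is $E_{d'}=E$, it overtakes $z'$. The new prefix is terminal and contains every messenger.
- If it is $E_{d'}\ne E$, then the component after $E_{d'}$ is a helper of stage $d'$. This helper has weight 1, because $X$ requests nothing and is not a hand-over node. So it overtakes $E_{d'}$.

This covers all cases.

### 6.3 COUNTING THE FLIPS

Let $T^0$ list $b_0(\emptyset)$, then all helpers of stage 0, then $E_0$, and then the remaining light components. This strategy is allowed, and its leaf is the first one.

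Improving flips keep the strategy allowed, move its leaf by at most one place, and cannot run out before the last leaf. By Equation 6, every sequence of improving flips from $T^0$ to a quiescent strategy has length at least $(m/3)^{rD}$.

We have $m=\Theta(n/\log^2n)$ and $rD=mr^2=n-O(n/\log n)$. Hence, for an absolute constant $K$,

$$(m/3)^{rD}\ \ge\ (m/3)^n\,n^{-O(n/\log n)}\ \ge\ \left(\frac{n}{K\log^2n}\right)^n\ \ge\ \frac{n!}{(K\log^2n)^n}. \tag{9}$$

## 7 BUILDING THE NETWORK

It remains to make $T^0$ the sorted order, and to realize $u_0+\delta h$ by a small network.

### 7.1 THE STARTING STRATEGY

We complete $V'$ to a set $V$ of $n$ components by adding *dummies* of cost 1. There are at least two. We append them to $T^0$, and let $k_v$ be the position of $v$ in the result.

We extend $h$ to sets that contain a dummy. Such a set has value 0 if it includes $V'$, and has the forbidden value otherwise. We then overwrite $n$ values:

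$$h(V-v)=\frac{k_v\,c_v}{(1+c_v)^2}.$$

Note that $h(V)=0$.

The condition for a flip within the first $|V'|+1$ positions involves only sets of size at most $n-2$, so the overwritten values do not affect it. Moving a dummy ahead of a member of $V'$ would create a prefix with the forbidden value, and is not improving. Hence the dummies stay at the end, and Equation 9 still bounds the number of flips.

If $u=u_0+\delta h$, then $1-p_v=u(V-v)$ gives

$$c_v\,\frac{1-p_v}{p_v}=1+\frac{\delta k_v}{1-\delta k_v/(1+c_v)}.$$

For $\delta\le n^{-2}$, this lies strictly between $1+\delta k_v$ and $1+\delta(k_v+1)$. So the sort has no ties, and $T^{ind}=T^0$.

### 7.2 A PRODUCT FORM FOR $h$

Number the components so that the data and separators of each color are consecutive. Let $z_k$ indicate whether component $k$ is in $B$. Call a family of sets *simple* if membership can be decided by reading $z_1,\ldots,z_n$ once with $O(\log n)$ bits of memory.

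We claim that $h$ is a linear combination of polynomially many indicators of simple families, with rational coefficients of polynomial length.

Consider the nonterminal allowed sets, with light part $A$ or $[A,\sigma]$. Classify them by:

- the stage, and the size $|A|$, which fixes the next color $i$;
- the sums $\ell_{i-1}(A)$ and $\ell_i(A)$;
- the value of $\sigma$, or its absence;
- the number of copies in $A$ of the data type, if any, whose label would place it in list position $\lfloor\sigma\rfloor$ or $\lfloor\sigma\rfloor+1$. There is at most one such type.

There are polynomially many classes. A class determines the separators present, the request and the weights $\omega$. It is simple, since the required count of each color can be checked one color at a time, and the other conditions need only a constant number of counters.

On a class, Equation 7 is an affine function of $\ell_1(A),\ldots,\ell_r(A)$ and the $z_k$. Adding one condition of the form $\ell_{i'}(A)=a$ or $z_k=1$ keeps the class simple. So the restriction of $h$ to a class has the claimed form.

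We classify the terminal allowed sets by the missing messenger, whether it is hungry or fed, and the presence of $G$. When a request is required, we also use the node information above. These classes are simple, and $h$ is affine in the $z_k$ on each.

On all other sets $h$ takes the constant forbidden value, apart from the supersets of $V'$ and the $n$ overwritten sets. The supersets form a simple family, and so does each single set. This proves the claim.

Now write each reading procedure as a product of transition matrices, and place the procedures in separate blocks. For some polynomial $w$ we obtain

$$h(B)=\sum_{\theta_1,\ldots,\theta_n\in\{1,\ldots,w\}}\ \prod_{k=1}^n W_k(z_k)[\theta_{k-1},\theta_k],\qquad\theta_0=1. \tag{10}$$

The matrix entries are rationals of polynomial length. The coefficients are absorbed in the first matrices, and the acceptance tests in the last.

### 7.3 A HIDDEN MARKOV CHAIN

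Let $\hat h(F)=\sum_{B\subseteq F}(-1)^{|F\setminus B|}h(B)$. By inclusion and exclusion, $\sum_{F\subseteq B}\hat h(F)=h(B)$. In particular $\hat h$ sums to $h(V)=0$. The distribution we need is $P=P_0+\delta\hat h$.

Let $f_k$ indicate whether $k\in F$. Then $\hat h(F)/P_0(F)$ has the form of Equation 10 in the variables $f_k$, with matrices

$$\tilde W_k(0)=(1+c_k)\,W_k(0),\qquad \tilde W_k(1)=\frac{1+c_k}{c_k}\,[W_k(1)-W_k(0)].$$

Let $\Lambda\ge2$ be the least integer that is at least twice the absolute value of every entry. Put $\delta=(w\Lambda)^{-n}$. Then $\delta\le n^{-2}$, and $|\delta\hat h(F)/P_0(F)|\le2^{-n}$ for every $F$.

Consider the following experiment. Draw $F$ from $P_0$. Draw $\theta_1,\ldots,\theta_n$ uniformly and independently. Given these, draw independent signs $\xi_k=\pm1$ with means $\tilde W_k(f_k)[\theta_{k-1},\theta_k]/\Lambda$.

Given $F$, the product $\xi_1\cdots\xi_n$ has mean $\delta\hat h(F)/P_0(F)$. So the probability of drawing $F$ together with a positive product is

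$$\tfrac12\,[P_0(F)+\delta\hat h(F)].$$

These numbers sum to $\frac12$. Hence, conditional on a positive product, $F$ has distribution $P$.

The variables $H_k=(f_k,\theta_k,\xi_1\cdots\xi_k)$ form a Markov chain with $4w$ states. Conditioning on an event about $H_n$ leaves a Markov chain. Its transition probabilities come from the usual backward recursion and have polynomial length. Our network is this chain, with the mode variable of component $k$ attached as a child of $H_k$. We have proved the following.

**Theorem.** *There is a constant $K$ such that, for every sufficiently large $n$, there is a system of $n$ components with these properties.*

1. *The costs are positive integers. The failures are given by a tree-structured Bayesian network whose hidden variables have polynomially many states. All costs and probabilities have polynomially many bits.*
2. *The probability of each failure pattern is within a factor $1\pm2^{-n}$ of its probability under a fixed independent distribution.*
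3. *The strategy $T^{ind}$ is unique, and every sequence of improving flips from it to a quiescent strategy has length at least $n!/(K\log^2n)^n$.*

## 8 DISCUSSION

Together with Equation 3, the theorem places the worst-case length of the shortest run between $n!/2^{O(n\log\log n)}$ and $n!/2^{\Omega(n)}$. We leave this gap open.

The theorem counts flips. An implementation that stores its inferences could limit the number of distinct ones to $2^n$, but would make just as many flips. The improvements in our example are exponentially small, so the theorem says nothing about a procedure that stops once the gains fall below a fixed tolerance. We also do not know whether it holds for trees whose variables have a bounded number of states.

[Srinivas, 1995] is the source of the model, the flip condition and the question. [Kalagnanam & Henrion, 1988] treat the single fault case, and the adjacent exchange argument goes back to [Smith, 1956]. [Vomlelová & Vomlel, 2003] show that general troubleshooting is NP-hard. Our lower bound does not come from hardness of the target, since a quiescent strategy for our systems can be computed in polynomial time by the greedy rule of Section 3. Moreover, $u$ is always supermodular, so the optimum can be approximated within a factor of two from polynomially many values of $u$. See [Happach *et al*, 2022] for this result of Pisaruk and its history.

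[Johnson *et al*, 1988] and [Schäffer & Yannakakis, 1991] developed the theory of local search problems in which every improving path can be exponentially long. [Englert *et al*, 2014] construct exponentially long improving paths for the 2-Opt heuristic, and [Heimann *et al*, 2024] obtain exponential bounds for $k$-Opt, $k\ge5$, under every choice of moves. The closest result in spirit is that of [Kaznatcheev & Volgering, 2026]. They give Boolean constraint problems of pathwidth three in which all ascents from a given start are exponentially long.

We borrow from this literature the idea of letting a heavy part of the construction repeatedly reset the lighter parts. The bounds in these papers are at most singly exponential in the number of variables or cities. To reach $(n!)^{1-o(1)}$, almost every component must multiply the length by nearly $n$. The label sums and the shared separators and messengers are what make this possible. We know of no earlier superpolynomial bound for Srinivas's procedure.

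### 8.1 INFERENCES FOR THE GLOBAL OPTIMUM

[Srinivas, 1995] also speculates that $O(n2^n)$ inferences cannot be improved upon for the optimal strategy without further structure. We can settle the order of growth for deterministic algorithms that use an unrestricted network as a black box. Say an inference takes evidence on mode variables, and returns the exact probability of the evidence and the posterior of every mode variable.

Each answer is determined by at most $n+1$ linear functions of the distribution. Run a correct algorithm with unit costs and the uniform distribution $P$, under which all strategies tie. Say it makes $q$ inferences. The perturbations $\mu$ of total mass zero on which all these linear functions vanish form a space of dimension at least $2^n-1-q(n+1)$.

For small $\mu$ in this space, the algorithm returns the same strategy on $P+\mu$ and $P-\mu$, and it must be optimal for both. By linearity, all strategies then tie under $P+\mu$. Equation 2 shows that $u(B)$ depends only on $|B|$. Since $u$ determines the distribution and $u(V)=1$, the space has dimension at most $n$. Hence

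$$q\ \ge\ \frac{2^n}{n+1}-1 .$$

For the converse, [Cooper *et al*, 2002, Corollary 8] give a family of $O(2^n/n)$ subsets of $V$ such that every subset is a member or is obtained from a member by deleting one element. For each member $B$, declare the components outside $B$ to be *ok*. One inference gives $u(B)$ and every $u(B-v)$. (If the evidence has probability zero, these values are all zero.) This determines $u$, and hence an optimal strategy.

So $\Theta(2^n/n)$ inferences are necessary and sufficient in this model, and the speculation is right up to a factor of order $n^2$. Since $O(n^2)$ inferences suffice to find a quiescent strategy, it also follows that quiescent strategies need not be optimal.
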